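# Near-minimax data assimilation through shocks with TGV and Gaussian priors for Burgers' equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data assimilation for the unforced inviscid Burgers equation on an interval, with the exact solution operator as forward model. The data are $n$ point values with Gaussian noise, taken at uniformly distributed positions and at times bounded away from zero. For the total generalized variation (TGV) prior, on all sufficiently fine meshes and for a polynomially wide range of weights, we prove that the posterior recovers the state and its forecasts at the rate $(\log n/n)^{1/3}$, uniformly over all initial conditions. This is minimax up to the logarithm, and forecasts drawn from the posterior have genuine shocks near the true ones. For Matérn-type Gaussian priors of fixed amplitude and non-integer order, the rate holds if and only if the prior velocity is no smoother than Brownian motion, and the logarithm is then necessary. Classical 4D-VAR with a quadratic $H^1$ background term attains the same bound. For convex Hamilton–Jacobi equations in dimension $d$, rough or inflated Gaussian priors give the rate $(\log n/n)^{1/(d+2)}$.

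## 1. Introduction

Data assimilation combines a dynamical model, noisy observations and prior information on the initial condition in order to forecast a system. When the dynamics produces sharp fronts, the classical quadratic background term is often considered inadequate. Total variation (TV) regularization was proposed for this reason in [15], and edge-promoting methods continue to be developed [17, 27]. De los Reyes and Loayza [11] brought the total generalized variation of [4] to data assimilation for the inviscid Burgers equation. They identified their estimator as the mode of a Bayesian posterior and devised a Newton-type method to compute it. Whether this posterior recovers the flow and its fronts, and how fast, was left open.

The linear theory suggests a negative answer. Lassas and Siltanen [18] showed that under mesh refinement a TV prior has a nondegenerate limit only in a scaling where it becomes Gaussian. For direct observations a Gaussian prior gives a linear estimator. Linear estimators cannot beat the rate $n^{-1/4}$ on a ball of functions of bounded variation, where the minimax rate is $n^{-1/3}$ [12]; see also [1].

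In this paper we show that the Burgers dynamics removes this obstruction. Specifically, we observe

$$z_i=y^\dagger(t_i,x_i)+\sigma e_i,\qquad i=1,\dots,n, \tag{1}$$

where $y^\dagger$ is an entropy solution, the $x_i$ are uniformly distributed, and the $t_i$ follow any distribution on a window $[\tau,T]$ with $\tau>0$. Shocks make the initial condition unidentifiable [8], so the target is the state. We prove the following.

1. Under the parameter conditions (10), the TGV posterior contracts at the rate $(\log n/n)^{1/3}$ around **every** entropy solution, and its forecasts reproduce the shocks as true discontinuities (Theorem 1). The conditions include the scaling with a Gaussian limit. No method beats $n^{-1/3}$ (Proposition 4).
2. A fixed Gaussian prior of non-integer order $\nu$ for the potential has this rate for all solutions exactly when $\nu\le3/2$. In that range the rate does not depend on $\nu$ and the logarithm is sharp (Theorems 2 and 4). The endpoint is Brownian velocity, which is the regularity of the TV and TGV limits.
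3. Global minimizers of the 4D-VAR cost obey the same bound when the regularizer is dominated by a squared $H^1$ norm (Theorem 3).
4. For convex Hamilton–Jacobi equations in any dimension, Gaussian priors give the rate $(\log n/n)^{1/(d+2)}$ if $\nu<1$, or if their amplitude is inflated by a suitable power of $n$ (Theorem 2).

We do not treat forcing, observations near $t=0$, or the finite difference approximation of the state used in [11].

Earlier Bayesian results for conservation laws concern well-posedness and approximation of the posterior [9, 20]. Contraction results are available for parabolic models such as the two-dimensional Navier–Stokes equations [21]. To our knowledge, none was known through shocks. With a single observation time, (1) reduces to monotone regression, for which priors and projections built around the shape constraint have been analyzed [7, 19]. That Brownian initial data develop dense shocks is due to [3, 24].

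The usual contraction argument requires the prior to be close to the truth in norm. In $L^2$, for a Brownian prior, this yields only $n^{-1/4}$. We replace it by two ingredients.

First, the Hopf–Lax formula is a minimum. It therefore suffices that the prior potential stays above the true one and nearly touches it at $O(1/\varepsilon)$ points, and we show that each contact costs only a logarithm. One-sided prior mass conditions also occur, for a different reason, in [22].

Second, the true initial condition has to be smoothed. Mollification at scale $\varepsilon$ can displace shocks by order $\varepsilon$, which costs $\sqrt\varepsilon$ in $L^2$. We construct a smoothing that leaves all but the weakest shocks exactly in place, at all times $t\ge\tau$ simultaneously.

The paper is organized as follows. Section 2 sets up the Bayesian problem. Section 3 analyzes the state equation, and Section 4 contains the prior mass estimate. The convergence rates are proved in Section 5 and their sharpness in Section 6.

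## 2. Bayesian estimation

### 2.1. State equation and observations

Let $\Omega=(0,1)^d$ and let $L\in C^2(\mathbb R^d)$ be convex. For a potential $U\in C(\bar\Omega)$ set

$$Q_tU(x)=\min_{\xi\in\bar\Omega}\Big\{U(\xi)+tL\Big(\frac{x-\xi}{t}\Big)\Big\},\qquad y_U(t,x)=\nabla Q_tU(x). \tag{2}$$

At points of non-differentiability we use right partial derivatives. If $L$ is the Legendre transform of $H$, then $Q_tU$ is the Hopf–Lax solution of $\partial_t\Phi+H(\nabla\Phi)=0$ in which no characteristic enters through $\partial\Omega$.

The *Burgers case* is $d=1$, $L(v)=v^2/2$. For $u=U'\in L^\infty(0,1)$ we then also write $y_u$. It is the restriction to $\Omega$ of the entropy solution of

$$\partial_ty+\partial_x(y^2/2)=0,\qquad y(0,\cdot)=u,$$

with $u$ extended by zero. Equivalently, it satisfies homogeneous Dirichlet conditions in the sense of [2].

Fix $0<\tau\le T$ and a probability measure $\lambda$ on $[\tau,T]$. Finitely many observation instants are allowed. In (1), $y^\dagger=y_{U^\dagger}$, the pairs $(t_i,x_i)$ have law $\lambda\otimes dx$, the $e_i$ are standard Gaussian vectors, and all these variables are independent. The noise level $\sigma>0$ is known. A prior $\Pi$ gives the posterior

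$$d\Pi(U\mid z)\propto e^{-\mathcal J(U)}\,d\Pi(U),\qquad \mathcal J(U)=\frac1{2\sigma^2}\sum_{i=1}^n|z_i-y_U(t_i,x_i)|^2 .$$

Let $\|\cdot\|_\lambda$ be the norm of $L^2(\lambda\otimes dx)$. For $n\ge3$ we define

$$\mathcal B_r=\{U:\|y_U-y^\dagger\|_\lambda\le r\},\qquad \mathfrak R_n=\mathbb E\int\|y_U-y^\dagger\|_\lambda^2\,d\Pi(U\mid z),\qquad \varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\frac1{d+2}}.$$

Note that $n\varepsilon_n^2=\varepsilon_n^{-d}\log n$. By Jensen's inequality, $\mathfrak R_n$ also bounds the mean squared error of the posterior mean of the state.

### 2.2. The priors

Let $d=1$ and $h=1/m$. Let $u$ be continuous and piecewise linear with values $u_i=u(ih)$, and let $w\in\mathbb R^m$. Put $D_iu=(u_i-u_{i-1})/h$ and $E_iw=(w_i-w_{i-1})/h$. The *TGV prior* is the law of $u$ under the density proportional to

$$\exp\Big(-\alpha\sum_{i=1}^m|D_iu-w_i|-\beta\sum_{i=2}^m|E_iw|-\frac{|u_0|+|w_1|}{\kappa}\Big),\qquad \kappa:=\frac{\sqrt h}{\alpha}.$$

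This is the prior of [11, Section 2], with a last term added to make it proper. In terms of independent standard Laplace variables $X_i,Y_i$, it reads

$$u_0=\kappa X_0,\quad u_i-u_{i-1}=hw_i+\kappa\sqrt h\,X_i,\quad w_1=\kappa Y_1,\quad w_i-w_{i-1}=\kappa\frac\alpha\beta\sqrt h\,Y_i. \tag{3}$$

The *TV prior* is obtained by setting $w=0$. If $h\to0$ with $\kappa$ and $\alpha/\beta$ fixed, then $u$ tends, up to an affine function, to a Brownian motion plus an integrated Brownian motion.

Let $\nu>0$ be a non-integer and put $\mu=\nu+d/2$. A *Gaussian prior of order $\nu$ and amplitude $\kappa$* is the law of $U=\kappa G$, where $G$ is a continuous centered Gaussian field whose Cameron–Martin space is $H^\mu(\Omega)$, with an equivalent norm. Matérn fields of smoothness $\nu$ are examples. For $d=1$, Brownian and Ornstein–Uhlenbeck velocities correspond to $\nu=3/2$.

Throughout, $K\ge1$ is an arbitrary fixed number. Unless stated otherwise, the positive constants $C,c$ depend only on $d,L,\tau,T,\sigma,K$ and, in the Gaussian case, on the law of $G$. They never depend on $n$, $h$, $\lambda$ or $U^\dagger$.

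## 3. Analysis of the state equation

### 3.1. Stability and one-sided approximation

We begin with three standard facts; compare [10] for (b) and [8] for (c).

**Lemma 1.**

(a) *For $t\in[\tau,T]$ we have $|y_U(t,\cdot)|\le C$ and*
$$\|y_U(t)-y_V(t)\|_{L^2}^2\le C\|Q_\tau U-Q_\tau V\|_\infty\le C\|U-V\|_\infty .$$

(b) *Modulo constants, the set of all $Q_\tau U$ has a uniform $\delta$-net with at most $\exp(C\delta^{-d/2})$ elements. Hence the set of all states has an $r$-net for $\|\cdot\|_\lambda$ with at most $\exp(Cr^{-d})$ elements.*

(c) *The function $\hat U(\xi)=\max_{x\in\bar\Omega}\{Q_\tau U(x)-\tau L((x-\xi)/\tau)\}$ is $C$-Lipschitz, and $Q_t\hat U=Q_tU$ for $t\ge\tau$.*

*Proof.* Each $Q_t$ is monotone and nonexpansive in the uniform norm. By convexity of $L$ and $\Omega$, $Q_t=Q_{t-\tau}Q_\tau$. For $t\in[\tau,T]$, the functions of $x$ minimized in (2) have uniformly bounded first and second derivatives. So $Q_tU$ is $C$-Lipschitz and $C|x|^2-Q_tU$ is convex.

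Let $e$ be the restriction of $Q_tU-Q_tV$ to a segment parallel to an axis. Then $e'$ has bounded size and variation, and integration by parts gives
$$\int (e')^2\le\|e\|_\infty\big(2\|e'\|_\infty+\operatorname{TV}(e')\big).$$
Integrating over such segments proves (a).

Part (b) follows from (a) and Bronshtein's theorem [6]: uniformly bounded, uniformly Lipschitz convex functions on a cube have uniform $\delta$-entropy $O(\delta^{-d/2})$.

For (c), the Lipschitz bound is immediate, and the definitions give both $\hat U\le U$ and $Q_\tau\hat U\ge Q_\tau U$. ∎

The next lemma adapts Dudley's approximation of convex bodies by polytopes [13].

**Lemma 2.** *For every $V\in C(\bar\Omega)$ and $r\in(0,1)$ there is a nonempty set $\mathcal N\subset\bar\Omega$ with $|\mathcal N|\le Cr^{-d}$ and the following property. If*
$$U\ge V-\delta\ \text{ on }\bar\Omega,\qquad U\le V+\delta\ \text{ on }\mathcal N,$$
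*then $\|y_U-y_V\|_\lambda^2\le C(\delta+r^2)$.*

*Proof.* Write $\psi=C|x|^2-Q_\tau V=\max_\xi\psi_\xi$, where each
$$\psi_\xi(x)=C|x|^2-V(\xi)-\tau L((x-\xi)/\tau)$$
is convex. Choose a maximal family of points $x_k\in\Omega$ at which $\psi$ is differentiable and for which the vectors $x_k+\nabla\psi(x_k)$ are $r$-separated. It has at most $Cr^{-d}$ elements. Pick $\xi_k$ with $\psi_{\xi_k}(x_k)=\psi(x_k)$, and let $\mathcal N=\{\xi_k\}$.

The function $\psi_{\xi_k}$ lies above the tangent plane of $\psi$ at $x_k$. By maximality and the inequality $a\cdot b\le|a+b|^2/4$, each point of differentiability $x$ has an index $k$ with
$$\psi(x)-\psi_{\xi_k}(x)\le(\nabla\psi(x)-\nabla\psi(x_k))\cdot(x-x_k)\le r^2/4 .$$
Testing (2) with $\xi_k$ gives $Q_\tau U\le Q_\tau V+\delta+r^2/4$. Monotonicity gives $Q_\tau U\ge Q_\tau V-\delta$. Lemma 1(a) concludes the proof. ∎

### 3.2. Shock intervals

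The rest of this section concerns the Burgers case. Put $F=\tau U+\xi^2/2$. For $\theta\in[0,3]$, let $F_\theta$ be the convex envelope of $F-\theta\xi^2/2$ on $[0,1]$, and let $Z_\theta$ be a nondecreasing version of $F_\theta'$.

Given $t\ge\tau$, set $\theta=1-\tau/t$. The minimization in (2) is then that of $F(\xi)-\theta\xi^2/2-(1-\theta)x\xi$. Its largest minimizer is

$$\xi_U(t,x):=x-t\,y_U(t,x)=\big|\{\xi\in(0,1):Z_\theta(\xi)\le(1-\theta)x\}\big| . \tag{4}$$

For an open set $O\subset(0,1)$, let $\operatorname{mid}_O(\xi)$ be the midpoint of the component of $O$ containing $\xi$, and let $\operatorname{mid}_O(\xi)=\xi$ if $\xi\notin O$. This function is nondecreasing, and
$$\int_0^\xi\operatorname{mid}_O=\frac{\xi^2}2+q_O(\xi),$$
where $q_O=(\xi-a)(b-\xi)/2$ on each component $(a,b)$ and $q_O=0$ outside $O$.

The following parametrization of all states is a form of the sticky particle description of Brenier and Grenier [5].

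**Lemma 3.** *Consider the formula*
$$Z_\theta(\xi)=Z_3+\int_\theta^3\operatorname{mid}_{O_s}(\xi)\,ds, \tag{5}$$
*where $Z_3$ is a constant and $(O_s)_{0\le s\le3}$ is a nondecreasing family of open subsets of $(0,1)$.*

(a) *On $t\ge\tau$, every state is given by (4) and (5), with $|Z_3|\le3/2$.*

(b) *Conversely, for any such constant and family, (4) and (5) give the state with initial condition $(Z_0(\xi)-\xi)/\tau$.*

*Proof.* (a) Replace $U$ by $\hat U$. Then $F$ is a maximum of affine functions with slopes in $[0,1]$. So $F$ lies at most $\xi(1-\xi)$ below its chord, and $F-3\xi^2/2$ lies above its own chord. Hence $F_3$ is affine, with slope $Z_3\in[-3/2,-1/2]$.

Let $O_\theta=\{F-\theta\xi^2/2>F_\theta\}$. The function $F_\theta$ is affine on each component of $O_\theta$. The sets increase with $\theta$, because $F_\theta\ge F_{\theta'}+(\theta'-\theta)\xi^2/2$ for $\theta'>\theta$.

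For fixed $\xi$,
$$F_\theta(\xi)=\min_\pi\int\big(F(\eta)-\theta\eta^2/2\big)\,d\pi(\eta),$$
where $\pi$ ranges over probability measures on $[0,1]$ with mean $\xi$. This is concave and Lipschitz in $\theta$. A minimizing measure is carried by the endpoints of the component of $O_\theta$ containing $\xi$, or is $\delta_\xi$ if $\xi\notin O_\theta$. Its second moment is $\xi^2+2q_{O_\theta}(\xi)$. Therefore
$$\partial_\theta F_\theta(\xi)=-\xi^2/2-q_{O_\theta}(\xi)\quad\text{for a.e. }\theta .$$
Integration from $\theta$ to $3$ gives (5).

(b) Let $F=\int_0^\xi Z_0$. Then
$$\int_0^\xi Z_\theta=F(\xi)-\frac{\theta\xi^2}2-\int_0^\theta q_{O_s}(\xi)\,ds .$$
This is a convex minorant of $F-\theta\xi^2/2$. It touches that function outside $O_\theta$, and by (5) it is affine on each component of $O_\theta$. So it is the convex envelope. ∎

### 3.3. A smoothing that does not move the shocks

We now shorten each shock interval symmetrically. This preserves its midpoint, and therefore the path of the shock.

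**Proposition 1.** *In the Burgers case, for every $U\in C([0,1])$ and $\varepsilon\in(0,1)$ there is a Lipschitz initial condition $v$ such that*
$$\|y_v(t)-y_U(t)\|_{L^\infty}\le\frac{3\varepsilon}t\qquad\text{for all }t\ge\tau,$$
$$\|v\|_\infty+\operatorname{TV}(v)\le C,\qquad \|v'\|_\infty\le C/\varepsilon,\qquad \|v\|_{H^1}^2\le C/\varepsilon .$$

*Proof.* Take $Z_3$ and $(O_s)$ from Lemma 3(a), and define
$$g_s(\xi)=\operatorname{dist}(\xi,\mathbb R\setminus O_s)-\varepsilon(3-s),\qquad \tilde O_s=\{g_s>0\}.$$
This is a nondecreasing family of open sets. Each component of $O_s$ either disappears or loses $\varepsilon(3-s)$ at both ends. Define $\tilde Z_\theta$ by (5) with this family and the same constant $Z_3$. Let $v=(\tilde Z_0-\xi)/\tau$.

*Regularity.* Let $\xi'=\xi+\ell$ with $\ell>0$, and consider
$$\Delta_s=\operatorname{mid}_{\tilde O_s}(\xi')-\operatorname{mid}_{\tilde O_s}(\xi)\in[0,1].$$
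If $g_s(\xi)>\ell$, then $[\xi,\xi']\subset\tilde O_s$ and $\Delta_s=0$. If $g_s(\xi)\le-\ell$, then neither point is in $\tilde O_s$ and $\Delta_s=\ell$. The remaining values of $s$ have measure at most $2\ell/\varepsilon$, because $g_s(\xi)-\varepsilon s$ is nondecreasing in $s$.

Hence $0\le\tilde Z_0'\le3+2/\varepsilon$. Moreover, $\tilde Z_0$ takes values in $[Z_3,Z_3+3]$. The bounds on $v$ follow, the last one from $\int(v')^2\le\|v'\|_\infty\operatorname{TV}(v)$.

*Approximation.* We claim that, whenever the arguments lie in $(0,1)$,
$$\operatorname{mid}_{O_s}(\xi-3\varepsilon)\le\operatorname{mid}_{\tilde O_s}(\xi)\le\operatorname{mid}_{O_s}(\xi+3\varepsilon).$$
By symmetry it suffices to prove the second inequality. If $\xi\in\tilde O_s$, then $\operatorname{mid}_{\tilde O_s}(\xi)=\operatorname{mid}_{O_s}(\xi)$, and monotonicity applies.

Otherwise $\operatorname{mid}_{\tilde O_s}(\xi)=\xi$, and there is $p\notin O_s$ with $|p-\xi|\le3\varepsilon$. If $\xi+3\varepsilon\notin O_s$, the inequality is clear. If $\xi+3\varepsilon$ lies in a component $(a,b)$, then $a\ge p\ge\xi-3\varepsilon$ and $b>\xi+3\varepsilon$. So the midpoint exceeds $\xi$, which proves the claim.

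Integrating in $s$ gives
$$Z_\theta(\xi-3\varepsilon)\le\tilde Z_\theta(\xi)\le Z_\theta(\xi+3\varepsilon)\qquad\text{for all }\theta .$$
Corresponding sublevel sets of $Z_\theta$ and $\tilde Z_\theta$ therefore differ in length by at most $3\varepsilon$. The result follows from (4) and Lemma 3(b). ∎

**Remark 1.** On $\tilde O_\theta$ we have $\tilde Z_\theta=Z_\theta$, so the surviving shocks keep their exact positions. This is why a discontinuous state can be approximated in $L^\infty$.

### 3.4. Forecasts and fronts

By (4), every state satisfies $y(t,0+)\le0\le y(t,1-)$. The Kruzhkov flux $|y_U-y_V|(y_U+y_V)/2$ is thus outgoing at both ends, and the $L^1(\Omega)$ distance between two states is nonincreasing in time. Averaging against $\lambda$ gives

$$\sup_{t\ge T}\|y_U(t)-y_V(t)\|_{L^1}\le\|y_U-y_V\|_\lambda . \tag{6}$$

The *jump* of $y$ at $(t,x)$ is $y(t,x-)-y(t,x+)$. For Burgers states, closeness in $L^1$ forces closeness of the jumps.

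**Lemma 4.** *Let $\gamma>\gamma'>0$ and let $\mathcal K\subset[\tau,\infty)\times\Omega$ be compact. There are $C',\delta_0>0$, depending only on these data and $\tau$, with the following property. Suppose that $y_U$ has a jump of at least $\gamma$ at $(t_0,x_0)\in\mathcal K$, and that $\|y_U(t_0)-y_V(t_0)\|_{L^1}\le\delta$ with $0<\delta\le\delta_0$. Then $y_V$ has a jump of at least $\gamma'$ within distance $C'\delta$ of $(t_0,x_0)$.*

*Proof.* Let $a=\xi_U(t_0,x_0-)$ and $b=\xi_U(t_0,x_0+)$, so that $b-a\ge t_0\gamma$. Put $\omega=(\gamma-\gamma')/5$ and $\eta=\delta/\omega$. The functions $\xi_U(t_0,\cdot)$ and $\xi_V(t_0,\cdot)$ are nondecreasing and within $t_0\delta$ of each other in $L^1$. Hence
$$\xi_V(t_0,x_0-\eta)\le a+t_0\omega,\qquad \xi_V(t_0,x_0+\eta)\ge b-t_0\omega .$$

Let $a'=a+2t_0\omega$ and $b'=b-2t_0\omega$, so that $b'-a'\ge t_0(\gamma'+\omega)$. Represent $y_V$ by Lemma 3(a) and put $\theta_0=1-\tau/t_0$. By (4), both $Z_{\theta_0}(a')$ and $Z_{\theta_0}(b')$ are within $\eta$ of $(1-\theta_0)x_0$.

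As long as some $p\in[a',b']$ lies outside $O_s$,
$$\operatorname{mid}_{O_s}(b')-\operatorname{mid}_{O_s}(a')\ge\frac{p+b'}2-\frac{a'+p}2=\frac{b'-a'}2 .$$
By (5), the nonnegative gap $Z_s(b')-Z_s(a')$ then decreases at least at this rate. Thus $[a',b']\subset O_{\theta_1}$ for $\theta_1=\theta_0+5\eta/(b'-a')$.

It follows that $Z_{\theta_1}$ is constant on $[a',b']$, with value $(1-\theta_0)x_0+O(\delta)$. By (4), $y_V$ has a jump of at least $(b'-a')/t_1$ at time $t_1=\tau/(1-\theta_1)=t_0+O(\delta)$ and position $x_0+O(\delta)$. For small $\delta$ this jump exceeds $\gamma'$. ∎

## 4. One-sided prior mass

We treat both families of priors together, writing $U=\kappa G$. For a Gaussian prior we set $h=0$. For the TGV prior we assume $\alpha\le K\beta$. For the TGV and TV priors we set $\nu=3/2$, $\mu=2$ and
$$G(\xi)=X_{-1}+\kappa^{-1}\int_0^\xi u .$$
Here $X_{-1}$ is one more independent Laplace variable, which does not affect the state.

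Let $\mathcal N\subset\bar\Omega$ be finite and nonempty, let $\rho=\operatorname{dist}(\cdot,\mathcal N)$, and let $J\ge1$ be an integer.

**Lemma 5.** *There is a constant $C_0$, independent of $\mathcal N$, $J$ and $h$, such that:*

(a) *The set $\mathcal E=\{g:|g|\le C_0(\rho+2^{-J})^\nu\text{ on }\bar\Omega\}$ satisfies $\mathbb P(G\in\mathcal E)\ge e^{-C_0J|\mathcal N|}$.*

(b) *For each $f\in H^\mu(\Omega)$ there is $f^\sharp$ with $\|f-f^\sharp\|_\infty\le h\|f\|_{H^\mu}$ and*
$$\mathbb P(G-f^\sharp\in\mathcal E)\ge\mathbb P(G\in\mathcal E)^2\exp(-C_0\|f\|_{H^\mu}^2).$$

*Proof.* (a) Let $k=\lfloor\nu\rfloor$. The paths of $G$ are $C^k$, and for $a\in\bar\Omega$ and $\eta>0$,
$$\mathbb E|\nabla^iG(a)|^2\le C\quad(i\le k),\qquad \mathbb E\sup_{|\xi-a|\le\eta}|\nabla^kG(\xi)-\nabla^kG(a)|\le C\eta^{\nu-k}. \tag{7}$$

In the Gaussian case, the embedding $H^\mu\subset C^\nu$ gives the first bound and
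$$\mathbb E|\nabla^kG(\xi)-\nabla^kG(\xi')|^2\le C|\xi-\xi'|^{2(\nu-k)}.$$
Dudley's entropy bound then gives (7).

In the TGV case we use (3). Doob's inequality gives $\mathbb E\max_i|w_i/\kappa|^2\le C$. It also bounds the increments of the interpolated walk $\sqrt h\sum X_i$ by $C\sqrt\eta$ when $\eta\ge h$. For $\eta<h$, piecewise linearity gives the bound $C\eta/\sqrt h\le C\sqrt\eta$.

Let $T_a$ be the Taylor polynomial of $G$ of degree $k$ at $a$. For each $a\in\mathcal N$, consider the events
$$\sup_{|\xi-a|\le\sqrt d\,2^{-j}}|G-T_a|\le C2^{-j\nu},\qquad j=0,\dots,J .$$
By (7), each has probability at least $1/2$ if $C$ is large.

Consider also, for each coefficient of $T_a$, the event that its modulus is at most $2^{-J\nu}$. A Laplace variable is a scale mixture of centered Gaussians. So each coefficient is conditionally a centered Gaussian whose variance has bounded mean. These events therefore have probability at least $c2^{-J\nu}$.

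All these events are symmetric and convex. The probability of an intersection of symmetric convex sets is at least the product of their probabilities. This holds for centered Gaussian measures [23] and for products of Gaussian scale mixtures [14, Theorem 16]. Hence our events hold simultaneously with probability at least $e^{-CJ|\mathcal N|}$.

On their intersection, fix $\xi$. Take a nearest $a\in\mathcal N$ and the largest $j\le J$ with $|\xi-a|\le\sqrt d\,2^{-j}$. Then
$$|G(\xi)|\le C2^{-j\nu}\le C_0(\rho(\xi)+2^{-J})^\nu .$$

(b) Let $P$ and $P'$ be the laws of $G$ and $G-f^\sharp$, or of the underlying Laplace vectors. By the Cauchy–Schwarz inequality,
$$P(\mathcal E)^2\le P'(\mathcal E)\int(dP/dP')^2\,dP' .$$
In the Gaussian case take $f^\sharp=f$. The Cameron–Martin formula bounds the integral by $\exp(C\|f\|_{H^\mu}^2)$.

In the TGV and TV cases take $f^\sharp=f(0)+\int_0^\xi I_hf'$, where $I_h$ is nodal interpolation. Then $\|f-f^\sharp\|_\infty\le h\|f''\|_{L^1}$. Subtracting $f^\sharp$ from $G$ shifts each $X_i$ by $-a_i$, where
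$$a_{-1}=f(0),\qquad a_0=f'(0),\qquad a_i=\frac{f'(ih)-f'((i-1)h)}{\sqrt h}.$$
These satisfy $\sum a_i^2\le C\|f\|_{H^2}^2$. The integral factorizes into terms
$$\frac12\int e^{-2|x|+|x+a|}\,dx=\frac23e^{|a|}+\frac13e^{-2|a|}\le e^{9a^2/8},$$
where the last step is Hoeffding's lemma. ∎

The next result shows that each contact with an obstacle costs only the logarithm of the required precision.

**Proposition 2.** *Let $V=V_1+V_2$ with $V_1\in H^\mu(\Omega)$ and $\|V_2\|_{C^\nu}\le K$. Put $A^2=\|V_1\|_{H^\mu}^2+J|\mathcal N|$. With probability at least $e^{-CA^2}$,*
$$G\ge V-\delta\ \text{ on }\bar\Omega,\qquad G\le V+\delta\ \text{ on }\mathcal N,\qquad\text{where }\delta=C(2^{-J\nu}+hA).$$

*Proof.* We construct a function $f$ with
$$f\ge V_2+C_0(\rho+2^{-J})^\nu\ \text{ on }\bar\Omega,\qquad f\le V_2+C2^{-J\nu}\ \text{ on }\mathcal N,\qquad \|f\|_{H^\mu}^2\le CJ|\mathcal N|. \tag{8}$$
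The event $G-(V_1+f)^\sharp\in\mathcal E$ then implies both inequalities, and Lemma 5 bounds its probability.

Extend $V_2$ to $\mathbb R^d$ with comparable $C^\nu$ norm. Let $P_j$ be its Littlewood–Paley approximation at frequency $2^j$, plus a large constant multiple of $2^{-j\nu}$. Put $P_{-1}=0$. For $j\ge0$ and every integer $i\ge0$,
$$C_0(2\sqrt d+1)^\nu2^{-j\nu}\le P_j-V_2\le C2^{-j\nu},\qquad \|\nabla^i(P_j-P_{j-1})\|_\infty\le C_i2^{j(i-\nu)}.$$

Choose smooth cutoffs $0\le\zeta_j\le1$ with $\zeta_j=1$ on $\{\rho\le\sqrt d\,2^{-j}\}$, $\zeta_j=0$ on $\{\rho\ge\sqrt d\,2^{1-j}\}$, and $|\nabla^i\zeta_j|\le C_i2^{ji}$. Define
$$f=\sum_{j=0}^Jf_j,\qquad f_j=\zeta_j(P_j-P_{j-1}).$$
Summation by parts gives $f=\sum_{j<J}(\zeta_j-\zeta_{j+1})P_j+\zeta_JP_J$.

We have $\zeta_{j+1}\le\zeta_j$, and $\zeta_0=1$ on $\bar\Omega$. So $f(\xi)$ is a convex combination of values $P_j(\xi)$ whose indices satisfy $\rho(\xi)+2^{-J}\le(2\sqrt d+1)2^{-j}$. On $\mathcal N$ we have $f=P_J$. This proves the first two parts of (8).

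The support of $f_j$ has measure at most $C|\mathcal N|2^{-jd}$. Hence
$$\|f_j\|_{H^i(\mathbb R^d)}\le C_i|\mathcal N|^{1/2}2^{j(i-\mu)}$$
for integers $i\ge0$, and by interpolation for real $i\ge0$. For $j\le j'$ it follows that
$$|\langle f_j,f_{j'}\rangle_{H^\mu}|\le\|f_j\|_{H^{2\mu}}\|f_{j'}\|_{L^2}\le C|\mathcal N|2^{-\mu(j'-j)}.$$
Summing over $j$ and $j'$ completes (8). ∎

## 5. Convergence analysis

### 5.1. From prior mass to contraction

We use the method of Ghosal, Ghosh and van der Vaart [16]. Since Lemma 1(b) covers all states, no sieve is needed. Let $\Lambda(U)=e^{\mathcal J(U^\dagger)-\mathcal J(U)}$ be the likelihood ratio.

**Lemma 6.** *Let $\Pi$ be any prior and let $r\ge\varepsilon_n$ satisfy $\Pi(\mathcal B_r)\ge e^{-nr^2}$. Then:*

(a) *$\int\Lambda\,d\Pi\ge e^{-C_1nr^2}$ with probability at least $1-1/n$.*

(b) *$\mathbb E\,\Pi(\mathcal A\mid z)\le1/n+e^{C_1nr^2}\Pi(\mathcal A)$ for every measurable set $\mathcal A$.*

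(c) *$\mathbb E\,\Pi(\mathcal B_{Cr}\mid z)\ge1-3/n$, and $\mathfrak R_n\le Cr^2$.*

*Proof.* Let $\Pi_0$ be $\Pi$ conditioned on $\mathcal B_r$, and let $S=\int\log\Lambda\,d\Pi_0$. Integrating out the Gaussian noise, and using Jensen's inequality and the boundedness of the states, we get
$$\mathbb Ee^{-S}\le\Big(\mathbb E\exp\Big[\sigma^{-2}\int|y_U-y^\dagger|^2(t_1,x_1)\,d\Pi_0(U)\Big]\Big)^n\le(1+Cr^2)^n .$$
Also $\int\Lambda\,d\Pi\ge\Pi(\mathcal B_r)e^S$ and $nr^2\ge\log n$. Markov's inequality gives (a). Part (b) follows because $\mathbb E\Lambda(U)=1$.

Since the states are bounded, the Hellinger distance between the laws of one observation is comparable to $\|\cdot\|_\lambda$. By Lemma 1(b), the Hellinger entropy at radius $r$ is at most $Cr^{-d}\le Cnr^2$.

Under this entropy bound, [16, Theorem 7.1] provides, for all large $M$, a test of $U^\dagger$ against the complement of $\mathcal B_{Mr}$ with both errors at most $e^{-cM^2nr^2}$. Together with (a), this gives
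$$\mathbb E\,\Pi(\mathcal B_{Mr}^c\mid z)\le\frac1n+(1+e^{C_1nr^2})e^{-cM^2nr^2}\le\frac3n$$
for a large constant $M$. The bound on $\mathfrak R_n$ follows from boundedness and $1/n\le r^2$. ∎

**Proposition 3.** *Let $\Pi$ be a prior as in Section 4, with $K^{-1}\le\kappa\le n^K$ and $\kappa h\le K/n$. Let $\varepsilon_n\le r<1$. Suppose that some $V=V_1+V_2$ satisfies*
$$\|y_V-y^\dagger\|_\lambda\le Kr,\qquad \|V_1\|_{H^\mu}^2\le K\kappa^2nr^2,\qquad \|V_2\|_{C^\nu}\le K\kappa . \tag{9}$$
*Then $\Pi(\mathcal B_{Cr})\ge e^{-Cnr^2}$. Consequently, Lemma 6 applies with a constant multiple of $r$.*

*Proof.* Take $\mathcal N$ from Lemma 2, and choose $J\le C\log n$ with $\kappa2^{-J\nu}\le1/n$. Then $J|\mathcal N|\le Cr^{-d}\log n\le Cnr^2$.

Apply Proposition 2 to $V/\kappa$, for which $A^2\le Cnr^2$. With probability at least $e^{-Cnr^2}$, the potential $U=\kappa G$ satisfies the hypotheses of Lemma 2 with
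$$\delta\le C\big(\kappa2^{-J\nu}+\kappa h\sqrt n\,r\big)\le Cr^2 .$$
Such a potential belongs to $\mathcal B_{Cr}$. ∎

### 5.2. The TGV posterior

**Theorem 1.** *In the Burgers case, let $\Pi$ be the TGV prior with*
$$\alpha\le K\beta,\qquad K^{-1}\le\kappa=\frac{\sqrt h}\alpha\le n^K,\qquad \kappa h\le\frac Kn, \tag{10}$$
*or the TV prior under the last two conditions. For every $u^\dagger\in L^\infty(0,1)$ and $n\ge3$ the following hold.*

(a) *$\mathfrak R_n\le C(\log n/n)^{2/3}$.*

(b) *There is a set $\mathcal G$ with $\mathbb E\,\Pi(\mathcal G\mid z)\ge1-3/n$ such that every $u\in\mathcal G$ satisfies*
$$\sup_{t\ge T}\|y_u(t)-y^\dagger(t)\|_{L^1}\le C(\log n/n)^{1/3}.$$

(c) *Given $\gamma>\gamma'>0$ and a compact set $\mathcal K\subset[T,\infty)\times\Omega$, there are $C'$ and $n_0$, independent of $u^\dagger$ and $h$, with the following property. Let $n\ge n_0$ and $u\in\mathcal G$. Wherever in $\mathcal K$ one of $y_u,y^\dagger$ has a jump of at least $\gamma$, the other has a jump of at least $\gamma'$ within space-time distance $C'(\log n/n)^{1/3}$.*

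*Proof.* Apply Proposition 1 to $U^\dagger$ with $\varepsilon=\varepsilon_n$. Let $V_1=\int_0^\xi v$ and $V_2=0$. Then
$$\|y_v-y^\dagger\|_\lambda\le3\varepsilon_n/\tau,\qquad \|V_1\|_{H^2}^2\le C/\varepsilon_n\le Cn\varepsilon_n^2 .$$
So (9) holds with $r=\varepsilon_n$, after enlarging $K$. Proposition 3 and Lemma 6(c) give (a). With $\mathcal G=\mathcal B_{C\varepsilon_n}$, part (b) follows from (6), and part (c) from Lemma 4. ∎

**Remark 2.** Conditions (10) contain both scalings studied in [18]. The first is $\alpha\asymp\sqrt h$, in which the prior has a Brownian limit. Every mesh $h\le1/n$ is then admissible. The second is $\alpha\asymp h$, in which the penalty has a continuum limit and the prior diverges. The meshes $n^{-K}\le h\le n^{-2}$ are then admissible.

### 5.3. Gaussian priors

**Theorem 2.** *Let $\Pi$ be a Gaussian prior of non-integer order $\nu$ and amplitude $1\le\kappa\le n^K$. Then*
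$$\mathfrak R_n\le C(\log n/n)^{2/(d+2)}$$
*in each of the following cases.*

(a) *The Burgers case, with $\nu\le3/2$ and any $U^\dagger\in C([0,1])$. Parts (b) and (c) of Theorem 1 then hold as well.*

(b) *Any $d$, any convex $L\in C^2$ and any $U^\dagger\in C(\bar\Omega)$, provided that $\kappa\ge n^{2(\nu-1)/(d+2)}$. For $\nu<1$ this is no restriction.*

(c) *Any $d$, with $L(v)=|v|^2/2$ and $\nu<2$, provided that $U^\dagger=Q_{t_0}W$ for some $W\in C(\bar\Omega)$ and $t_0\ge1/K$.*

*Proof.* We verify (9) with $r=\varepsilon_n$. In case (a) we use the function $V_1$ from Theorem 1, since $H^2\subset H^\mu$. In the other cases $V_1=0$, and $\hat U$ is the function that Lemma 1(c) associates with $U^\dagger$. Additive constants do not affect the state, so we may assume $\hat U(0)=0$.

(b) Let $V_2$ be a mollification at scale $\varepsilon_n^2$ of a Lipschitz extension of $\hat U$. Then $\|V_2-\hat U\|_\infty\le C\varepsilon_n^2$, so Lemma 1(a) gives the first condition in (9). Moreover,
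$$\|V_2\|_{C^\nu}\le C\max(1,\varepsilon_n^{2-2\nu})\le C\kappa .$$

(c) Since $Q_\tau U^\dagger=Q_{\tau+t_0}W$, the function $|x|^2/2-\tau Q_\tau U^\dagger$ is strongly convex on $\bar\Omega$ with modulus $t_0/(\tau+t_0)$. Its conjugate is $\tau\hat U+|\xi|^2/2$, which therefore has a $C$-Lipschitz gradient. Take $V_2=\hat U$. ∎

The hypothesis in (c) says that the true flow was already evolving before the initial time.

### 5.4. Variational data assimilation

Proposition 1 also gives a rate for 4D-VAR.

**Theorem 3.** *In the Burgers case, let $X$ be $H^1(0,1)$, or the continuous piecewise linear functions on a uniform mesh of size $h\le1/n$. Let $\mathcal R$ satisfy*
$$0\le\mathcal R(u)\le K(1+\|u\|_{H^1}^2)\qquad\text{on }X .$$
*Let $\hat u$ be an estimator that minimizes $\mathcal J+\mathcal R$ over $X$ up to an additive error of $1$. Then, for every $u^\dagger\in L^\infty(0,1)$,*
$$\mathbb E\|y_{\hat u}-y^\dagger\|_\lambda^2\le C(\log n/n)^{2/3}.$$

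*Proof.* Let $v$ be given by Proposition 1 with $\varepsilon=\varepsilon_n$. In the discrete case replace it by $I_hv$, which changes its primitive by at most $h\operatorname{TV}(v)\le C\varepsilon_n^2$. Then $\|y_v-y^\dagger\|_\lambda\le C\varepsilon_n$ and $\mathcal R(v)\le Cn\varepsilon_n^2$. Apply Lemma 6(a) to the point mass at $v$. With probability at least $1-1/n$,
$$\Lambda(\hat u)\ge\Lambda(v)e^{-\mathcal R(v)-1}\ge e^{-Cn\varepsilon_n^2}. \tag{11}$$

Next we bound the bracketing entropy. Suppose $\|Q_\tau U-Q_\tau V\|_\infty\le\delta<1/2$. The nondecreasing functions $\xi_U(t,\cdot)$ and $\xi_V(t,\cdot)$ have primitives within $T\delta$ of each other. Extend $\xi_V$ by $0$ on the left and by $1$ on the right. For every $\ell>0$,
$$\xi_V(t,x-\ell)-2T\delta/\ell\le\xi_U(t,x)\le\xi_V(t,x+\ell)+2T\delta/\ell .$$

Optimizing over rational $\ell$ and truncating to $[0,1]$ gives a bracket that depends only on $V$. Let $\omega$ be its width. The choice $\ell=8T\delta/b$ and Markov's inequality give
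$$|\{x:\omega(t,x)>b\}|\le32T\delta/b^2 .$$
Thus $\|\omega\|_\lambda^2\le C\delta\log(1/\delta)$.

Brackets for bounded Gaussian means give Hellinger brackets of comparable size. By Lemma 1(b), the Hellinger bracketing entropy is therefore $H(\eta)\le C\eta^{-1}\log(e/\eta)$ for $\eta\le1$.

We now use [26, Theorem 1]. There are universal constants $c_1,\dots,c_4$ such that, if
$$\int_0^{\sqrt2r}H(\eta/c_3)^{1/2}\,d\eta\le c_4\sqrt n\,r^2,$$
then, outside an event of probability $4e^{-c_2nr^2}$, every parameter at Hellinger distance at least $r$ from the truth has $\Lambda\le e^{-c_1nr^2}$.

The condition holds for $r=M\varepsilon_n$ with $M$ large. Comparing with (11), we find $\|y_{\hat u}-y^\dagger\|_\lambda\le C\varepsilon_n$ with probability at least $1-5/n$. Boundedness of the states completes the proof. ∎

The theorem covers the quadratic background term $\|u-u^b\|_{H^1}^2$ for a fixed $u^b\in H^1$. It also covers TV and TGV penalties with $\alpha\le Kh$, alone or added to that term.

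## 6. Sharpness of the rates

We first show that no method improves on these rates by more than a logarithm.

**Proposition 4.** *Let $L(v)=|v|^2/2$, in any dimension. Every estimator $\hat y$ satisfies*
$$\sup_{U^\dagger}\mathbb E\|\hat y-y^\dagger\|_\lambda^2\ge cn^{-2/(d+2)},\qquad \sup_{U^\dagger}\mathbb E\|\hat y(T)-y^\dagger(T)\|_{L^1}\ge cn^{-1/(d+2)}.$$
*The suprema may be restricted to smooth potentials.*

*Proof.* Fix a nonzero $\varphi\in C_c^\infty(\Omega)$ with $\|\nabla^2\varphi\|\le1/(2T)$. Divide $\Omega$ into cubes $a_k+\ell\Omega$ with $n\ell^{d+2}\asymp1$. For $\omega\in\{0,1\}^{\ell^{-d}}$ let
$$U_\omega(\xi)=\ell^2\sum_k\omega_k\,\varphi\big((\xi-a_k)/\ell\big).$$
For $t\le T$ the problem in (2) is strictly convex, and $\xi\mapsto\xi+t\nabla U_\omega(\xi)$ maps each cube onto itself. On the $k$-th cube the state is therefore $\omega_k\ell\,y_\varphi(t,(x-a_k)/\ell)$.

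Changing one $\omega_k$ changes the state on one cube only. The change has size $\asymp\ell^{d+2}$ in $\|\cdot\|_\lambda^2$, and size $\asymp\ell^{d+1}$ in $L^1$ at time $T$. The Kullback–Leibler divergence between the two data laws is $O(n\ell^{d+2})=O(1)$. Assouad's lemma [25, Chapter 2] gives the lower bounds $c\ell^2$ and $c\ell$. ∎

Finally, we show that neither the logarithm nor the threshold $3/2$ in Theorem 2(a) can be improved.

**Theorem 4.** *In the Burgers case, let $\Pi$ be a Gaussian prior of non-integer order $\nu$ and amplitude $1$.*

(a) *If $\nu\le3/2$ and $u^\dagger=0$, then $\mathbb E\,\Pi(\mathcal B_{c\varepsilon_n}\mid z)\to0$ for some $c>0$.*

(b) *Let $\nu>3/2$ and $u^\dagger(\xi)=\operatorname{sign}(\xi-\frac12)/(2\tau)$. Put $\bar\nu=\min(\nu,2)$ and $r_n=n^{-1/(2\bar\nu)}$. Then $\mathfrak R_n\le Cr_n^2$, and $\mathbb E\,\Pi(\mathcal B_{cr_n}\mid z)\to0$ for some $c>0$. The rate is thus polynomially slower than $n^{-1/3}$.*

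*Proof.* (a) We show that, for small $r$,
$$\Pi(\mathcal B_r)\le\exp\big(-cr^{-1}\log(1/r)\big). \tag{12}$$
Divide $(0,1)$ into $N=\lfloor1/(90Tr)\rfloor$ blocks of length $\ell=1/N$. Let $I_k$ and $I_k'$ be the closed second and fourth fifths of block $k$, and put
$$M_k(U)=\min_{I_k}U-\min_{I_k'}U .$$

If $U\in\mathcal B_r$, then $\|y_U(t)\|_{L^2}\le r$ for some $t\in[\tau,T]$. On at least half of the blocks, $\int y_U(t)^2\le2\ell r^2$. On such a block, the middle third of $I_k$ contains a point $x$ with $|y_U(t,x)|\le6r$. Since $6Tr\le\ell/15$, the minimizer $\xi_U(t,x)$ lies in $I_k$. Using also $Q_tU\le U$, we obtain
$$\min_{I_k}Q_tU\le\min_{I_k}U\le Q_tU(x).$$
The same argument applies to $I_k'$. The oscillation of $Q_tU$ on the block is at most $\sqrt2\,\ell r$. Hence $|M_k(U)|\le C\ell^2$ for at least $N/2$ indices $k$.

Let $b_k$ be rescaled copies of one smooth bump, equal to $1$ on $I_k$ and supported inside the first three fifths of block $k$. Interpolation between integer orders gives
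$$\Big\|\sum_ka_kb_k\Big\|_{H^\mu}^2\le C\ell^{-2\nu}\sum_ka_k^2 .$$
So the covariance of $G$ dominates that of $c\ell^\nu\sum_kg_kb_k$, with independent standard Gaussians $g_k$. We may write $G$ as this sum plus an independent Gaussian field.

Conditionally on that field, the $M_k(G)$ are independent Gaussians with standard deviation $c\ell^\nu$. A union bound over the sets of indices gives
$$\Pi(\mathcal B_r)\le2^N(C\ell^{2-\nu})^{N/2},$$
which proves (12).

For $r=a\varepsilon_n$ with $a\le1$, the right side of (12) is at most $\exp(-ca^{-1}n\varepsilon_n^2)$. By the proof of Theorem 2(a), Lemma 6(b) applies with radius $C\varepsilon_n$. Choosing $a$ small proves (a).

(b) The true state is the rarefaction fan $y^\dagger=(x-\frac12)/t$. Put
$$v(\xi)=\frac1{2\tau}\,\chi\Big(\frac{\xi-1/2}{r_n}\Big).$$
If $\nu<2$, take $\chi$ smooth and nondecreasing, with $\chi(s)=\operatorname{sign}s$ for $|s|\ge1$. If $\nu>2$, take $\chi(s)=s$.

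For $|\xi-\frac12|\ge r_n$ and $t\ge\tau$, the derivative $v(\xi)+(\xi-x)/t$ has the sign of $\xi-\frac12$. So the minimizer in (2) is within $r_n$ of $\frac12$, and $|y_v-y^\dagger|\le r_n/\tau$. By scaling, $V_1=\int_0^\xi v$ satisfies
$$\|V_1\|_{H^\mu}^2\le Cr_n^{2-2\bar\nu}=Cnr_n^2 .$$
For large $n$ we have $r_n\ge\varepsilon_n$, so Proposition 3 applies and gives $\mathfrak R_n\le Cr_n^2$.

Conversely, let $U\in\mathcal B_r$ be of class $C^1$, with $r$ small. For some $t\in[\tau,T]$ we have $\|\xi_U(t,\cdot)-\frac12\|_{L^2}\le Tr$. So there are points $x_1<\frac14$ and $x_2>\frac34$ whose minimizers $\xi_1,\xi_2$ lie within $2Tr$ of $\frac12$. These minimizers are interior, and hence
$$U'(\xi_2)-U'(\xi_1)=\frac{(x_2-\xi_2)-(x_1-\xi_1)}t\ge\frac1{4T}.$$

By (7), the oscillation of $G'$ on $[\frac12-2Tr,\frac12+2Tr]$ has mean at most $Cr^{\bar\nu-1}$. The standard deviations of its increments obey the same bound. Gaussian concentration therefore yields
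$$\Pi(\mathcal B_r)\le\exp(-cr^{2-2\bar\nu}).$$
For $r=ar_n$ this equals $\exp(-ca^{2-2\bar\nu}nr_n^2)$. Lemma 6(b), with $a$ small, completes the proof. ∎
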